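# The Search Exponent of A\* Sampling and Probability Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A\* sampling searches a tree of regions for the maximum of a Gumbel process, and probability matching (PM) has been proposed as a better way to choose the next region. We ask how much any selection rule can save in high dimension, and answer the question for every product Bayesian model of finite mutual information. Over all selection rules and all data-independent splitting rules, the optimal number of rounds is $\exp\{d(I-\Gamma(I))+o(d)\}$. Here $I$ is the mutual information per coordinate and $\Gamma$ is the information bottleneck curve. PM attains this exponent. For a Gaussian model with an increasingly diffuse prior, the optimal cost tends to $\sqrt2$ per dimension. In the same limit, on every tree, A\* with exact bounds pays at least $1+e^{-1/2}$ per dimension to find the maximum and at least $2$ to stop. The constant $2$ is sharp.

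## 1 Introduction

A Gumbel process turns sampling into a search for a maximum. A\* sampling (Maddison et al., 2014) splits the space into regions and always processes the region with the largest upper bound. Relative entropy coding uses the same search, because there two parties share the process and the sender must locate its maximum (Flamich et al., 2022).

Anonymous (n.d.) observes that upper bounds can be a poor guide, and proposes to select each region with the probability that it holds the maximum. The evidence is a one-dimensional target with a narrow spike, a factor-two regret bound for two unsplit regions, and experiments in which the prior is the proposal and the posterior is the target. For independent bandit arms, Sellke & Valiant (2026) have since proved the factor two for any number of arms. Such guarantees compare PM with an optimum whose size is unknown. They do not say whether a perfect rule would make the search fast, or whether A\* loses much on a target without spikes.

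Absolute bounds are known in one dimension. For unimodal density ratios, the cost is logarithmic in the largest ratio (Flamich et al., 2022). The closest work in higher dimension is He et al. (2024). They partition the space in advance and propose from each cell according to its target mass. The cost of their scheme is governed by the entropy of the cell, which they estimate numerically for grids. Our upper bound builds on this idea.

Related exponents occur in identification systems (Willems, 2009; Tuncel, 2009) and in nearest neighbor search. In particular, our Gaussian value $(1+\rho^2)^{d/2}$ agrees with the query time of the spherical filters of Laarhoven (2015) at critical density and minimal space. Isoperimetry is also a standard source of lower bounds for nearest neighbor search (Panigrahy et al., 2010).

**Contributions:** We determine the optimal exponent of the search in every product model, and show that PM attains it (Theorem 2). The lower bound allows unbalanced trees, splits that depend on the sampled points, and selection rules that know the target completely. For Gaussian models we prove that PM is exponentially faster than A\*, whichever tree A\* uses (Theorem 1). Axis-parallel splits already suffice for this separation (Proposition 1). The separation rests on an isoperimetric inequality for partitions that holds at typical points (Lemma 1).

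## 2 Preliminaries

Logarithms are natural. "With high probability" (whp) and $o(\cdot)$ refer to $d\to\infty$ with the model fixed.

**Definition 1 (Product model).** *Let $(X_1,Y_1)$ take values in standard Borel spaces, with $I=I(X_1;Y_1)<\infty$. Let $(X,Y)$ consist of $d$ independent copies. The proposal $Q$ is the law of $X$, on a space $\Omega$. The target is the posterior $P_Y$, and $r_y=dP_y/dQ$.*

*In the Gaussian model, $X_1$ and $Y_1$ are jointly normal and standardized, with correlation $\rho\in(0,1)$. We write $\sigma^2=1-\rho^2$, so that $I=-\log\sigma$.*

The limit $\rho\to1$ describes a diffuse prior or abundant data. A product target can of course be sampled coordinate by coordinate. We use it to measure the cost of locating the maximum of a given Gumbel process.

### 2.1 Gumbel process

We use the Poisson description of Maddison (2016). Let $\Pi$ be a Poisson process on $\Omega\times(0,\infty)$ with intensity $Q(dx)\,dt$, independent of $Y$. The *Gumbel value* of a point $(x,t)$ is $\log r_Y(x)-\log t$. The *winner* $(X^*,T^*)$ is the point of largest value.

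The pair $(X^*,Y)$ has the law of $(X,Y)$, and $W=T^*/r_Y(X^*)$ is an independent $\mathrm{Exp}(1)$ variable. By the law of large numbers, for each fixed $\eta>0$, whp

$$e^{d(I-\eta)}\le r_Y(X^*)\le e^{d(I+\eta)},\qquad T^*\le d\,r_Y(X^*).\tag{1}$$

**Top-down construction:** A node $v$ has a region $S_v$ and a starting time $a_v$. For the root these are $\Omega$ and $0$. Processing $v$ takes one *round*. It reveals the earliest point $(x_v,b_v)$ of $\Pi$ in $S_v\times(a_v,\infty)$, and splits $S_v$ into two children with starting time $b_v$. Children of $Q$-measure zero are discarded. The nodes waiting to be processed form the *frontier*.

**Definition 2 (Splitting and selection rules).** *A splitting rule divides $S_v$ measurably, using the points on the path to $v$ and an independent seed. It may depend on the model and on $d$, but not on $Y$. A selection rule chooses a frontier node using $Y$, everything revealed so far, and independent randomness.*

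The full tree is therefore independent of $Y$. Some restriction of this kind is needed, since splitting along level sets of $r_Y$ would make the problem one-dimensional.

Call $S_v\times(a_v,b_v]$ the *slab* of $v$, and let $w_v=Q(S_v)(b_v-a_v)$. We use three basic properties of the construction.

- **(P1)** The slabs partition $\Omega\times(0,\infty)$ up to a null set.
- **(P2)** Given the history before $v$ is processed, $w_v\sim\mathrm{Exp}(1)$.
- **(P3)** At most $1+2|\Pi\cap(\Omega\times(0,H))|$ nodes have $a_v<H$.

### 2.2 A\* sampling and probability matching

Let $M_y(S)=\sup_S r_y$. A bound function satisfies $B(S)\ge\log M_Y(S)$, and is *exact* if equality holds. Put $D(v)=B(S_v)-\log a_v$.

A\* selects the frontier node with the largest $D(v)$. PM selects each frontier node with the conditional probability that it holds the best unrevealed point. This is Eq. (1) of Anonymous (n.d.).

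Let $\tau$ be the round in which the winner is revealed. Let $\tau_{\rm stop}$ be the first round after which the best revealed value is at least $D(v)$ for every frontier node $v$. We count rounds only, and do not charge for computing a selection or a split.

## 3 Limits of A\* sampling

In the Gaussian model $\log r_y$ is a concave quadratic, so there is no spike to mislead the bound. Even so, the cost is exponential on every tree.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is $\rho_0<1$ such that the following hold whp in the Gaussian model with $\rho>\rho_0$.*

*(a) For every splitting rule, selection rule and bound function, $\tau_{\rm stop}\ge(2-\varepsilon)^d$.*

*(b) For every splitting rule, A\* with exact bounds has $\tau\ge(1+e^{-1/2}-\varepsilon)^d$.*

*(c) For some splitting rule, A\* with exact bounds has $\tau_{\rm stop}\le(2+\varepsilon)^d$.*

The reason is that A\* must process every region that comes close to $Y$, however little posterior mass it holds.

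The Brunn–Minkowski inequality bounds the *average* number of cells near a point, as in Vander Woude et al. (2023). That average could be dominated by rare values of $Y$, so we need a statement about typical points. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$.

**Lemma 1.** *Fix $0<\theta_0<\theta_1<1$ and $L>(\theta_1-\theta_0)/\sqrt{1-\theta_1^2}$. For each $d$, let $(S_v)$ be finitely many sets of positive measure, with probability weights $\pi(v)$, such that*

$$\sum_v\pi(v)\,\gamma(\cdot\mid S_v)=\gamma,\qquad \pi\{v:\gamma(S_v)\ge\theta_0^d/6\}\ge\tfrac12 .$$

*Then for $Y\sim\gamma$, whp, $\ \pi\{v:\operatorname{dist}(Y,S_v)\le L\sqrt d\}\ge\theta_1^d$.*

The sequence of families is arbitrary, so the convergence is uniform over such families. Lemma 1 is proved in Appendix A and Theorem 1 in Appendix B.

## 4 The exponent of probability matching

The information bottleneck curve (Witsenhausen & Wyner, 1975; Tishby et al., 1999) is

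$$\Gamma(R)=\sup\{I(U_1;Y_1):\ U_1-X_1-Y_1\text{ is Markov},\ I(U_1;X_1)\le R\}.$$

It is nondecreasing, concave by time sharing, and satisfies $0\le\Gamma(R)\le R$. Hence it is 1-Lipschitz. Define the *search exponent*

$$\mathcal E=I-\Gamma(I).$$

**Theorem 2.** *For every product model and every $\varepsilon>0$, the following hold whp.*

*(a) For every splitting rule and every selection rule, $\tau\ge e^{d(\mathcal E-\varepsilon)}$.*

*(b) For some splitting rule, PM has $\tau\le e^{d(\mathcal E+\varepsilon)}$.*

Intuitively, the winner is one of about $e^{dI}$ points. The tree stores $dI$ nats about its location, and the data can predict at most $d\Gamma(I)$ of them. The rest must be found by trial.

### 4.1 Probability matching follows any short list

Part (b) combines a random partition with the following property. PM does not need to be told the list.

**Lemma 2.** *Suppose the top of the tree is fixed and produces each cell of a finite partition of $\Omega$ at depth at most $k$. Later splits are arbitrary. Let $\Lambda_Y$ be a union of $\ell_Y$ cells, chosen using $Y$. Then for every $H>0$, PM satisfies*

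$$\mathbb E\big[\tau\,\mathbf 1\{X^*\in\Lambda_Y,\ T^*\le H\}\mid Y\big]\le(k+1)\ell_Y+2H\,Q(\Lambda_Y).$$

Both proofs are in Appendix D.

### 4.2 No selection rule is faster

Part (a) requires control of every possible region, with an exponentially small failure probability. Write $\mathcal G_y=\{x:(x,y)\in\mathcal G\}$.

**Lemma 3.** *For each $\varepsilon>0$ there are $c>0$ and sets $\mathcal G=\mathcal G^{(d)}$, with $(X,Y)\in\mathcal G$ whp, such that the following holds. Every $S$ with $Q(S)=e^{-dR}>0$ has an exceptional set $\mathcal B_S$ of data values satisfying*

$$P_y(S\cap\mathcal G_y)\le Q(S)\,e^{d(\Gamma(R)+\varepsilon)}\quad\text{for }y\notin\mathcal B_S,\tag{2}$$

$$\mathbb E\big[P_Y(S\cap\mathcal G_Y)\mathbf 1\{Y\in\mathcal B_S\}\big]\le e^{-cd}Q(S).\tag{3}$$

This is a general-alphabet form of the image-size bound of Ahlswede et al. (1976). Our proof uses the change of measure of Tyagi & Watanabe (2020). Appendix C proves the lemma and transfers it to adaptive searches.

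## 5 Examples

### 5.1 Additive noise

**Corollary 1.** *Let $Y_1=X_1+N_1$ with independent noise $N_1$, and let all three differential entropies be finite. Then*

$$\mathcal E\ge\tfrac12\log\big(1+e^{2h(X_1)-2h(Y_1)}\big)>0 .$$

*In the Gaussian model, $\mathcal E=\frac12\log(1+\rho^2)$.*

*Proof.* If $I(U_1;X_1)\le I=h(Y_1)-h(N_1)$, then $h(X_1|U_1)-h(N_1)\ge h(X_1)-h(Y_1)$. Also $I-I(U_1;Y_1)=h(Y_1|U_1)-h(N_1)$. The conditional entropy power inequality, Eq. (4) below, now gives the bound.

In the Gaussian model, apply the bound to $\rho X_1$. Equality holds for a Gaussian $U_1$ that has correlation $\rho$ with $X_1$, and hence $\rho^2$ with $Y_1$. □

Thus no selection rule makes the search subexponential in any of these models. On the other hand, the Gaussian cost is at most $2^{d/2}$ however informative the data are.

### 5.2 Axis-parallel splits

The optimal tree comes from a random code, but boxes are enough to beat A\*.

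**Proposition 1.** *For each $\varepsilon>0$ and all $\rho$ close enough to 1, some axis-parallel splitting rule gives PM $\tau\le(\sqrt{1+\pi e/6}+\varepsilon)^d$ whp in the Gaussian model.*

The proof is in Appendix D. Table 1 collects the constants.

| Task | Selection rule | Tree | Cost per dimension |
|---|---|---|---|
| Find | PM, or the best rule | best | $\sqrt2\approx1.414$ |
| Find | PM | boxes | at most $1.557$ |
| Find | A\* | any | at least $1.606$ |
| Stop | A\*, or the best rule | best | $2$ |

Table 1: The Gaussian model as $\rho\to1$. A cost $b$ means about $b^d$ rounds.

## 6 Conclusion and future work

PM attains the optimal search exponent in every product model. For diffuse Gaussian priors it finds the maximum in about the square root of the time that A\* needs to certify it. No selection rule does better at the exponential scale.

Two questions remain. We locate the best constant for A\* to *find* the maximum only between $1+e^{-1/2}$ and $2$. Also, our upper bounds concern exact PM. The lower bound covers its Monte-Carlo approximations, but we do not know whether they attain it.

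## References

R. Ahlswede, P. Gács, and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete*, 34, 1976.

Anonymous. A\* sampling with probability matching. Manuscript, n.d.

P. Bergmans. A simple converse for broadcast channels with additive white Gaussian noise. *IEEE Trans. Inf. Theory*, 20, 1974.

G. Flamich, S. Markou, and J. M. Hernández-Lobato. Fast relative entropy coding with A\* coding. arXiv:2201.12857, 2022.

J. He, G. Flamich, and J. M. Hernández-Lobato. Accelerating relative entropy coding with space partitioning. arXiv:2405.12203, 2024.

T. Laarhoven. Tradeoffs for nearest neighbors on the sphere. arXiv:1511.07527, 2015.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

C. J. Maddison. A Poisson process model for Monte Carlo. arXiv:1602.05986, 2016.

C. J. Maddison, D. Tarlow, and T. Minka. A\* sampling. In *NIPS*, 2014.

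F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *FOCS*, 2010.

C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 10, 1963.

M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

N. Tishby, F. Pereira, and W. Bialek. The information bottleneck method. In *Allerton*, 1999.

E. Tuncel. Capacity/storage tradeoff in high-dimensional identification systems. *IEEE Trans. Inf. Theory*, 55, 2009.

H. Tyagi and S. Watanabe. Strong converse using change of measure arguments. *IEEE Trans. Inf. Theory*, 66, 2020.

J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, and N. V. Vinodchandran. Geometry of rounding: near optimal bounds and a new neighborhood Sperner's lemma. Preprint, 2023.

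F. Willems. Searching methods for biometric identification systems: fundamental limits. In *ISIT*, 2009.

H. Witsenhausen and A. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory*, 21, 1975.

A. Wyner. On source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 21, 1975.

## A Isoperimetry at typical points

We prove Lemma 1 using three known facts.

*Entropy power* (Bergmans, 1974). If $N$ is independent of $(A,V)$, with $A,N\in\mathbb R^n$ and finite entropies, then

$$e^{2h(A+N|V)/n}\ge e^{2h(A|V)/n}+e^{2h(N)/n}.\tag{4}$$

*Entropy dissipation* (Otto & Villani, 2000). Let $\alpha$ have bounded density with respect to $\gamma$. Let $\alpha_s$ be the law of $e^{-s}A+\sqrt{1-e^{-2s}}N$, where $A\sim\alpha$ and $N\sim\gamma$ are independent. The squared Wasserstein speed of this flow is at most $-\frac{d}{ds}\mathrm{KL}(\alpha_s\|\gamma)$. By Cauchy–Schwarz,

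$$W_2^2(\alpha,\alpha_s)\le s\,[\mathrm{KL}(\alpha\|\gamma)-\mathrm{KL}(\alpha_s\|\gamma)].\tag{5}$$

*Gaussian concentration.* If $\gamma(A_d)$ is bounded below and $\delta>0$ is fixed, then the $\delta\sqrt d$-neighborhood of $A_d$ has measure tending to 1.

**Setup.** It suffices to prove the conclusion along a further subsequence of any given subsequence, so we pass to subsequences freely.

Call $(\theta,l)$ *attainable* if there are a constant $C$ and laws $\lambda=\lambda^{(d)}$ of a pair $(V,A)$ such that

1. $\lambda\le C\theta^{-d}\,\pi\otimes\gamma$;
2. the two marginals are at most $C\pi$ and $C\gamma$;
3. $\operatorname{dist}(A,S_V)\le l\sqrt d$ almost surely.

The pair $(\theta_0,0)$ is attainable with $C=12$. To see this, draw $V\sim\pi$ and $A\sim\gamma(\cdot|S_V)$, and condition on $\gamma(S_V)\ge\theta_0^d/6$.

Choose $0<\kappa<\sqrt{1-\theta_1^2}$ with $(\theta_1-\theta_0)/\kappa<L$. Put

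$$\Delta_s(\theta)=\tfrac12\log\big(1+(1-e^{-2s})(\theta^{-2}-1)\big).$$

As $s\to0$, $\Delta_s(\theta)/s\to(1-\theta^2)/\theta^2$ uniformly on $[\theta_0,\theta_1]$. Fix $s>0$ so small that

$$\Delta_s(\theta)>\frac{s\kappa^2}{\theta^2}\ \text{ on }[\theta_0,\theta_1],\qquad \frac{\theta_1-\theta_0}{\kappa}+\sqrt{2s\log(1/\theta_0)}<L.\tag{6}$$

**One step.** Let $(\theta,l)$ be attainable with $\theta\in[\theta_0,\theta_1]$, and put $R=-\log\theta$. Apply the flow for time $s$ to the law of $A$ given $V$, and call the resulting joint law $\lambda_s$. It still has properties 1 and 2, because the flow preserves $\gamma$.

Let $K_0$ and $K_s$ be the divergences of $\lambda$ and $\lambda_s$ from $\pi\otimes\gamma$. Property 1 gives $K_0\le dR+\log C$. By property 2, the $V$-marginal has divergence at most $\log C$ from $\pi$, and $\mathbb E\|A\|^2=d+o(d)$. Therefore

$$K_0=\tfrac d2\log(2\pi e)-h(A|V)+o(d),$$

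and the same identity holds for $\lambda_s$. Eq. (4) now gives

$$K_s\le d\,(R-\Delta_s(\theta))+o(d).\tag{7}$$

Applying Eq. (5) for each value of $V$, we obtain $A'$ with $(V,A')\sim\lambda_s$ and $\mathbb E\|A-A'\|^2\le s(K_0-K_s)$. Let $F$ be the density of $\lambda_s$ with respect to $\pi\otimes\gamma$, and define

$$G=R-\tfrac1d\log F(V,A'),\qquad \xi=\|A-A'\|/\sqrt d .$$

Then $\mathbb EG=R-K_s/d$ and $\mathbb E\xi^2\le s\,\mathbb EG+o(1)$. By Eq. (7),

$$\mathbb E\Big[G-\frac{\xi^2}{2s}\Big]\ge\frac{\Delta_s(\theta)}2-o(1).$$

We have $G\ge-(\log C)/d$ and $\mathbb P(G>R+t)\le e^{-dt}$. So $(G,\xi)$ is tight and $G$ is uniformly integrable. Pass to a weak limit. There $G\le R$, and Fatou's lemma gives $\mathbb E[G-\xi^2/(2s)]\ge\Delta_s(\theta)/2$.

Take a point of the limit's support at which $G-\xi^2/(2s)\ge\Delta_s(\theta)/2$. Decrease its first coordinate and increase its second slightly. By the strict inequality in Eq. (6), this gives numbers $g,\zeta$ with

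$$R\ge g\ge\frac{\zeta^2}{2s}+\frac{s\kappa^2}{2\theta^2},\qquad\liminf_d\mathbb P(G>g,\ \xi<\zeta)>0.\tag{8}$$

On this event $F(V,A')<e^{d(R-g)}$. Conditioning on it multiplies densities by at most a constant. Hence $(\theta e^g,\,l+\zeta)$ is attainable.

**Iteration.** Eq. (8) implies

$$g\ge s\kappa^2/2,\qquad \theta e^g\ge\theta+\theta g\ge\theta+\kappa\zeta,\qquad\zeta\le\sqrt{2s\log(1/\theta_0)}.$$

By the first inequality, $\theta$ exceeds $\theta_1$ after finitely many steps. By the second, all steps but the last add at most $(\theta_1-\theta_0)/\kappa$ to $l$. By the third and Eq. (6), the final pair has $\theta>\theta_1$ and $l<L$.

Let $m(y)=\pi\{v:\operatorname{dist}(y,S_v)\le l\sqrt d\}$. By properties 1 and 3, the density of $A$ with respect to $\gamma$ is at most $C\theta^{-d}m$. Thus

$$\mathbb P(m(A)<\theta_1^d)\le C(\theta_1/\theta)^d\to0.$$

Property 2 then gives $\gamma\{m\ge\theta_1^d\}\ge1/(2C)$ for large $d$. By concentration, $Y$ is whp within $(L-l)\sqrt d$ of a point of this set, which proves the lemma. □

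## B The cost of A\* sampling in the Gaussian model

Here $Q=\gamma$, and constants in $O(\cdot)$ are absolute. Call $y$ *typical* if $|\,\|y\|-\sqrt d\,|\le d^{1/4}$. Then $Y$ is typical whp. We have

$$\log r_y(x)=dI+\frac{\|y\|^2}2-\frac{\|y-\rho x\|^2}{2\sigma^2}.$$

Write $\|x-y\|=u\sigma\sqrt d$. The norm $\|y-\rho x\|$ differs from $\rho u\sigma\sqrt d$ by at most $\sigma^2\|y\|$. So for typical $y$, small $\sigma$ and large $d$,

$$\tfrac1d\log r_y(x)\ \begin{cases}=I+\frac{1-u^2}2+O(\sqrt\sigma),&u\le\sigma^{-1/2},\\ \le-1/(3\sigma),&u\ge\sigma^{-1/2}.\end{cases}\tag{9}$$

**Many nodes have high priority.** Fix $z>0$ and $0<u'<u<1$. Put

$$\theta_0=\sigma z,\qquad\theta_1=\sigma(z+u'),\qquad L=\sigma u,\qquad H=\theta_0^{-d}.$$

For small $\sigma$ these satisfy the numerical conditions of Lemma 1.

For nodes with $a_v<H$, let $h_v$ be the length of $(a_v,b_v]\cap(0,H]$, and let $\pi(v)=h_vQ(S_v)/H$. By (P1), $\sum_v\pi(v)\gamma(\cdot|S_v)=\gamma$. By (P3), whp there are at most $3H$ such nodes. In that case the nodes with $Q(S_v)<1/(6H)$ have total weight at most $1/2$, since $\pi(v)\le Q(S_v)$.

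By (P2) and (P3), the expected number of nodes with $a_v<H$ and $w_v>d^2$ is at most $(1+2H)e^{-d^2}$. So whp every $\pi(v)$ is at most $d^2/H$.

The tree is independent of $Y$, so Lemma 1 applies conditionally on the tree. Whp, at least

$$\theta_1^dH/d^2=(1+u'/z)^d/d^2\tag{10}$$

nodes have $a_v<H$ and $\operatorname{dist}(Y,S_v)\le u\sigma\sqrt d$. By Eq. (9), each of these nodes and all its ancestors satisfy

$$\tfrac1dD(\cdot)\ge\log z+\tfrac{1-u^2}2-O(\sqrt\sigma),\tag{11}$$

whatever the bound function.

**Proof of Theorem 1(a).** Take $z=1$ and $u'>1-\varepsilon$. For small $\sigma$, the right side of Eq. (11) is positive. The winner's value is $-\log W$, which is at most $\log d$ whp. If one of the counted nodes is unprocessed, then it or an ancestor lies on the frontier and prevents stopping. Eq. (10) gives the claim. □

**Proof of Theorem 1(b).** Let $v^*$ be the node that reveals the winner, and fix $\eta\in(0,I)$. By (P3), the expected number of nodes with $a_v<e^{d(I-\eta)}$ is at most $1+2e^{d(I-\eta)}$. Their points $x_v$ are independent of $Y$, and $\mathbb E\,r_Y(x)=1$ for each $x$. By Markov's inequality and a union bound, whp none of them has $r_Y(x_v)\ge e^{d(I-\eta/2)}$.

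The winner does satisfy this inequality whp, by Eq. (1). Hence $a_{v^*}\ge e^{d(I-\eta)}$ whp. Since $\log M_Y(\Omega)=dI+\|Y\|^2/2$, it follows that

$$D(v^*)/d\le\tfrac12+\eta+o(1).$$

Take $z=\sqrt e$ and $u'>1-\varepsilon$. For small $\sigma$ and $\eta$, Eq. (11) shows that the counted nodes and their ancestors have strictly higher priority than $v^*$. So A\* processes all of them before $v^*$, and Eq. (10) gives the claim. □

**Proof of Theorem 1(c).** We use the covering theorem of Rogers (1963): for fixed $b>1$, a ball of radius $b$ in $\mathbb R^d$ can be covered by $b^de^{o(d)}$ unit balls. Recall also that a ball of radius $\theta\sqrt d$ has volume $\theta^d(2\pi e)^{d/2}e^{o(d)}$.

*The tree.* Let $\theta_j=(1+2\sqrt\sigma)e^{-j\sqrt\sigma}$, and let $m$ be the first index with $\theta_m\le\sigma/3$. The root splits into the centered ball of radius $\theta_0\sqrt d$ and its exterior. The ball is the only cell of level 0.

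For $j<m$, cover each cell of level $j$ by $e^{\sqrt\sigma d+o(d)}$ balls of radius $\theta_{j+1}\sqrt d$. Partition the cell accordingly by binary splits, to obtain the cells of level $j+1$. Level $j$ then has at most $(\theta_0/\theta_j)^de^{o(d)}$ cells.

Call the exterior and the cells of level $m$ *terminal* cells, and split them arbitrarily. For typical $Y$, every terminal cell has $Q(C)M_Y(C)\le1$. For the exterior this follows from Eq. (9). At level $m$ it follows from $Q(C)\le(\sqrt e\,\theta_m)^de^{o(d)}$ and $M_Y(C)\le(\sqrt e/\sigma)^de^{o(d)}$.

*Reduction to a sum over cells.* A\* processes only nodes with $D(v)\ge-\log W$. Indeed, until the winner is revealed, the frontier node holding it has at least this priority. Afterwards the search stops unless some frontier node does.

Apart from the root and its children, charge each processed node to the last cell $C$ on the path to its parent. If $W\le d$, the parent's point lies in $C\times(0,dM_Y(C)]$. Given $Y$, this set contains on average $d\,Q(C)M_Y(C)$ points of $\Pi$. A cell is charged at most twice per such point. A nonterminal cell is also charged at most $e^{\sqrt\sigma d+o(d)}$ times in total. So for typical $Y$,

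$$\mathbb E[\tau_{\rm stop}\mathbf 1\{W\le d\}\mid Y]\le3+e^{\sqrt\sigma d+o(d)}\sum_C\min\{1,Q(C)M_Y(C)\}.\tag{12}$$

*Bounding the sum.* For small $\sigma$ there are at most $(4/\sigma)^d$ cells. By Eq. (9), those farther than $\sqrt{\sigma d}$ from $Y$ contribute at most 1 in total.

Fix a level and write $\theta_j=\sigma z$. At typical points the Gaussian density is $(2\pi e)^{-d/2}e^{o(d)}$. Hence, on the event that $Y$ is typical, the expected number of cells of this level within $u\sigma\sqrt d$ of $Y$ is at most

$$(1+u/z)^d\,e^{O(\sqrt\sigma)d}.$$

The cells with $u\le z$ therefore contribute at most $2^de^{O(\sqrt\sigma)d}$ in expectation.

A cell at distance $u\sigma\sqrt d$, with $z<u\le\sigma^{-1/2}$, lies entirely within $3\sqrt{\sigma d}$ of $Y$. So $Q(C)\le(\sigma z)^de^{O(\sqrt\sigma)d}$, and Eq. (9) gives

$$Q(C)M_Y(C)\le\big(ze^{(1-u^2)/2}\big)^de^{O(\sqrt\sigma)d}.$$

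Group these values of $u$ into intervals of length $1/d$. Each group contributes at most $2^de^{O(\sqrt\sigma)d}$ in expectation, because

$$(z+u)\,e^{(1-u^2)/2}\le2u\,e^{(1-u^2)/2}\le2 .$$

The number of groups over all levels is linear in $d$. Eq. (12) and Markov's inequality finish the proof. □

## C The lower bound for all selection rules

**Proof of Lemma 3.** Mutual information is the supremum over finite quantizations. So there is a finite-valued $Z_1=f(Y_1)$ with $I(X_1;Z_1)>I-\varepsilon/2$, and we may assume that each of its values has positive probability. Let $K(\cdot|x)$ be its law given $X_1=x$. Let $Z=f(Y)$ coordinatewise, and let $P'_z$ and $r'_z$ be the posterior given $Z=z$ and its density.

The function $g(\beta)=\mathrm{KL}(\beta\|\mathrm{Law}(Z_1))$ is continuous on a finite simplex. Let $g_{\max}$ be its maximum, and let $\omega$ be a nondecreasing concave modulus of continuity for it in total variation. Choose $c,\delta\in(0,1)$ with

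$$c+\delta+\delta g_{\max}+\omega(\delta+\sqrt c)<\varepsilon/2.\tag{13}$$

Let $Q_1$ be the law of $X_1$. Partition its space, up to a null set, into finitely many sets $C_k$ of positive measure on which $K(\cdot|x)$ varies by at most $\delta$ in total variation. Let $\mathcal A\subseteq\Omega$ consist of the vectors in which each $C_k$ has frequency within $\delta Q_1(C_k)$ of $Q_1(C_k)$. Define

$$\mathcal G=\{(x,y):x\in\mathcal A,\ r_y(x)\le e^{\varepsilon d/2}r'_{f(y)}(x)\},$$

$$\mathcal B=\{z:P'_z(S)>Q(S)e^{d(\Gamma(R)+\varepsilon/2)}\},\qquad\mathcal B_S=f^{-1}(\mathcal B).$$

By the law of large numbers, $(X,Y)\in\mathcal G$ whp. Eq. (2) follows by integrating the density bound over $S\cap\mathcal G_y$. Since $\mathbb EP'_Z(S)=Q(S)$, Markov's inequality gives

$$\mathbb P(Z\in\mathcal B)\le e^{-d(\Gamma(R)+\varepsilon/2)}.\tag{14}$$

Suppose Eq. (3) fails. Then the event $\{X\in S\cap\mathcal A,\ Z\in\mathcal B\}$ has probability above $e^{-d(R+c)}$. Let $(\tilde X,\tilde Z)$ have the law of $(X,Z)$ conditioned on this event. Its divergence from the law of $(X,Z)$ is at most $d(R+c)$.

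Take an independent $J$ uniform on $\{1,\dots,d\}$ and put $U=(J,\tilde X_{<J},\tilde Z_{<J})$. Let $\alpha_U$ and $\beta_U$ be the laws of $\tilde X_J$ and $\tilde Z_J$ given $U$. The chain rule gives

$$\mathbb E\,\mathrm{KL}(\alpha_U\|Q_1)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde Z_J|\tilde X_J,U)\,\big\|\,K(\cdot|\tilde X_J)\big)\le R+c.$$

By the chain rule and convexity, the first term is at least $\mathrm{KL}(\mathrm{Law}(\tilde X)\|Q)/d$. This is at least $R$, because $\tilde X\in S$. So the second term is at most $c$, and Pinsker's inequality gives

$$\mathbb E\|\beta_U-\alpha_UK\|_{TV}\le\sqrt c.$$

The same reasoning for $\tilde Z\in\mathcal B$, together with Eq. (14), gives

$$\mathbb E\,g(\beta_U)\ge\Gamma(R)+\varepsilon/2.\tag{15}$$

We now turn $U$ into a variable admissible in the definition of $\Gamma$. Put $\alpha'_U=\sum_k\alpha_U(C_k)\,Q_1(\cdot|C_k)$. By data processing, $\mathrm{KL}(\alpha'_U\|Q_1)\le\mathrm{KL}(\alpha_U\|Q_1)$. By the choice of the $C_k$, $\|\alpha'_UK-\alpha_UK\|_{TV}\le\delta$.

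Since $\tilde X\in\mathcal A$, the density of $\mathbb E\alpha'_U$ with respect to $Q_1$ lies in $[1-\delta,1+\delta]$. Hence

$$Q_1=(1-\delta)\,\mathbb E\alpha'_U+\delta\alpha''$$

for a probability measure $\alpha''$ of density at most 2.

Let $U_1$ label the components of this mixture, and generate $Y_1$ from $X_1$ as in the model. Then $I(U_1;X_1)\le R+c+\delta$, and

$$I(U_1;Y_1)\ge I(U_1;Z_1)\ge(1-\delta)\,\mathbb E\,g(\alpha'_UK).$$

Since $\Gamma$ is 1-Lipschitz, we obtain

$$\mathbb E\,g(\beta_U)\le\mathbb E\,g(\alpha'_UK)+\omega(\delta+\sqrt c)\le\Gamma(R)+c+\delta+\delta g_{\max}+\omega(\delta+\sqrt c).$$

This contradicts Eqs. (13) and (15). □

**Proof of Theorem 2(a).** We prove the claim with $4\varepsilon$ in place of $\varepsilon$. Take $c$ and $\mathcal G$ from Lemma 3, and put

$$\eta=\min\{\varepsilon,c/3\},\qquad H=de^{d(I+\eta)},\qquad n=\lfloor e^{d(\mathcal E-4\varepsilon)}\rfloor.$$

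Call $(x,t)$ a *candidate* if $x\in\mathcal G_Y$, $r_Y(x)\ge e^{d(I-\eta)}$ and $t\le H$. The winner is a candidate whp, by Eq. (1) and Lemma 3. So it suffices to show that the expected number of candidates revealed in $n$ rounds tends to zero.

Let $\mathcal O$ be the set of nodes processed in the first $n$ rounds. Add a point $p$ to $\Pi$ and rerun the search with the same $Y$ and the same seeds. The two runs agree until $p$ is revealed. So if the new run reveals $p$ within $n$ rounds, then $p$ lies in the original slab of a node of $\mathcal O$.

The Mecke formula (Last & Penrose, 2017) states that for $\varphi\ge0$,

$$\mathbb E\sum_{p\in\Pi}\varphi(p,\Pi)=\iint\mathbb E\,\varphi\big((x,t),\Pi\cup\{(x,t)\}\big)\,Q(dx)\,dt.$$

It bounds the expected number of revealed candidates by the expected measure of the candidates in the slabs of $\mathcal O$.

Let $h_v$ be the length of $(a_v,b_v]\cap(0,H]$. Every candidate satisfies $1\le r_Y(x)e^{-d(I-\eta)}$. So the candidates in the slab of $v$ have measure at most

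$$m_v=h_v\,e^{-d(I-\eta)}\,P_Y(S_v\cap\mathcal G_Y).$$

*Nodes with $Y\in\mathcal B_{S_v}$.* We sum over the full tree, which is independent of $Y$. By Eq. (3) and (P1), the expected total is at most

$$e^{-d(I-\eta)}e^{-cd}\;\mathbb E\sum_vh_vQ(S_v)= d\,e^{(2\eta-c)d}\to0 .$$

*Other nodes.* Write $Q(S_v)=e^{-dR_v}$. Eq. (2) and $\Gamma(R_v)\le\Gamma(I)+(R_v-I)_+$ give

$$m_v\le\max\{h_vQ(S_v),\,h_ve^{-dI}\}\,e^{-d(\mathcal E-\varepsilon-\eta)}\le(w_v+de^{\eta d})\,e^{-d(\mathcal E-\varepsilon-\eta)}.$$

By (P2), $\mathbb E\sum_{v\in\mathcal O}w_v\le n$. The expected total over $\mathcal O$ is therefore at most

$$n(1+de^{\eta d})\,e^{-d(\mathcal E-\varepsilon-\eta)}\le2d\,e^{-\varepsilon d}\to0.\qquad\square$$

## D Upper bounds for probability matching

**Proof of Lemma 2.** Condition on $Y$. Let $\mathcal T$ be the set of nodes with $a_v\le H$ whose region meets $\Lambda_Y$. Whether a frontier node belongs to $\mathcal T$ is determined by the history. So the probability that PM selects from $\mathcal T$ in round $n$ equals the probability that the best unrevealed point is held by a frontier node in $\mathcal T$.

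The latter event contains $\{\tau\ge n,\ X^*\in\Lambda_Y,\ T^*\le H\}$. No node is selected twice, so summing over $n$ gives

$$\mathbb E[\tau\mathbf 1\{X^*\in\Lambda_Y,\ T^*\le H\}]\le\mathbb E|\mathcal T|.$$

The listed cells and their ancestors account for at most $(k+1)\ell_Y$ nodes of $\mathcal T$. Every other node of $\mathcal T$ has a parent whose point lies in $\Lambda_Y\times(0,H]$. On average there are $HQ(\Lambda_Y)$ such points, and each accounts for at most two nodes. □

**Proof of Theorem 2(b).** The partition is the random code for source coding with side information (Wyner, 1975).

Fix $\eta>0$. Choose $U_1-X_1-Y_1$ with $R=I(U_1;X_1)\le I$ and $R'=I(U_1;Y_1)\ge\Gamma(I)-\eta$. Let $(U,X,Y)$ consist of $d$ independent copies. Let $i(u;x)$ and $i(u;y)$ be the log densities of the joint laws with respect to the products of their marginals.

Put $\mathcal K=\{(u,y):i(u;y)\ge d(R'-\eta)\}$. By the law of large numbers and the Markov property, there is a sequence $\delta_d\to0$ such that $(X,U)$ lies whp in

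$$\mathcal D=\big\{(x,u):\ |i(u;x)-dR|\le\eta d,\ \ \mathbb P\big((u,Y)\notin\mathcal K\mid X=x\big)\le\delta_d\big\}.$$

As the seed of the splitting rule, draw $J=\lceil e^{d(R+2\eta)}\rceil$ independent copies $u_1,\dots,u_J$ of $U$. Put $x$ in the cell $C_j$ if $j$ is the first index with $(x,u_j)\in\mathcal D$, and in $C_0$ if there is no such index. A binary tree of depth $k=O(d)$ produces these cells.

If $\mathbb P((x,U)\in\mathcal D\mid X=x)\ge\frac12$, then each $u_j$ satisfies $(x,u_j)\in\mathcal D$ with probability at least $\frac12e^{-d(R+\eta)}$. Hence $X\notin C_0$ whp. For $j\ge1$ we have $Q(C_j)\le e^{-d(R-\eta)}$, because $\int e^{i(u_j;x)}Q(dx)=1$.

Let $\Lambda_Y$ be the union of the cells $C_j$, $j\ge1$, with $(u_j,Y)\in\mathcal K$. By the definition of $\mathcal D$, we have $X\in\Lambda_Y$ whp, and hence also $X^*\in\Lambda_Y$ whp. Each $u_j$ is independent of $Y$, so Markov's inequality gives $\mathbb E\ell_Y\le Je^{-d(R'-\eta)}$.

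Take $H=de^{d(I+\eta)}$, so that $T^*\le H$ whp by Eq. (1). Since $R\le I$, the bound in Lemma 2 has expectation at most

$$Je^{-d(R'-\eta)}\big(k+1+2He^{-d(R-\eta)}\big)\le O(d)\,e^{d(\mathcal E+6\eta)}.$$

Markov's inequality with $\eta=\varepsilon/7$ finishes the proof. □

**Proof of Proposition 1.** Take a uniformly shifted cubic grid with side $\Delta=\sigma\sqrt{2\pi e}$, and keep the grid hyperplanes whose coordinate lies in $[-d,d]$. Axis-parallel splits produce the resulting cells at depth $k=e^{o(d)}$.

Given $Y$, the vector $X-\rho Y$ is $\mathcal N(0,\sigma^2\mathrm{Id})$. Because of the random shift, the center of the cube containing $X$ differs from $X$ by an independent vector uniform on $[-\Delta/2,\Delta/2]^d$. So whp that center lies within $L\sqrt d$ of $\rho Y$, where

$$L^2=(1+\sigma)(\sigma^2+\Delta^2/12).$$

For typical $Y$, let $\Lambda_Y$ be the union of the cubes whose centers lie in this ball. For large $d$ they are all cells of the partition. For other $Y$, let $\Lambda_Y$ be empty. Averaging over the shift, the expected number of listed cubes is at most the volume of the ball divided by $\Delta^d$:

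$$\mathbb E\ell_Y\le\big((1+\sigma)(1+\pi e/6)\big)^{d/2}e^{o(d)}.$$

Each listed cube lies within $O(\sigma)\sqrt d$ of $Y$. Its $Q$-measure is therefore at most

$$\Delta^d(2\pi e)^{-d/2}e^{O(\sigma)d}=e^{-dI+O(\sigma)d}.$$

Lemma 2 with $H=de^{d(I+\sigma)}$ and Markov's inequality give $\tau\le(1+\pi e/6)^{d/2}e^{O(\sigma)d}$ whp. □
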